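# Lasso Screening Rules via Local Dual Polytope Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening rules remove features that are certain to have zero coefficients in the Lasso solution. The EDPP rule of Wang, Wonka and Ye and its successors enclose the dual optimal solution in one Euclidean ball or dome. For a relative step $\varepsilon$ in the regularization parameter, its radius can be of order $\varepsilon\sqrt N$, even if each feature involves only a few of the $N$ observations. We prove a weighted version of the EDPP estimate that contains the EDPP ball, the RYU ball and the Hölder dome as special cases. For banded designs with bounded responses, it gives a linear-time rule that is never weaker than EDPP and has radius $O(\sqrt\varepsilon)$, independently of the number of observations, the number of features and the conditioning. For every interaction graph of subcubic growth, we determine the optimal screening margin up to a constant: it is the square root of a capacity of the graph. On grids, a margin that vanishes with $\varepsilon$ uniformly in $N$ exists exactly in dimensions one and two. In these dimensions, ball and dome tests based on earlier solutions discard no unit-norm feature once the dual solution has moved by a constant. The results extend to group Lasso.

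## 1 Introduction

Many data sets, including recordings and images, are modeled as sparse combinations of features. Given a response $y\in\mathbb R^N$ and a feature matrix $X=[x_1,\dots,x_p]$, the Lasso [2] finds such a combination by solving
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$
Usually most features are *inactive*, meaning that their coefficients vanish. *Screening* detects them before the solver is run.

Screening methods are either *heuristic* or *safe*. Heuristic methods, such as the strong rules [3], can remove active features. Safe methods, which began with SAFE [4] and are surveyed in [5], use a region known to contain the dual optimal solution $\theta^*(\lambda)$. The main theorem of Wang, Wonka and Ye [1, Section 2.3.3] gives the EDPP region: for $\lambda\le\lambda_0\le\lambda_{\max}$,
$$\big\|\theta^*(\lambda)-\theta^*(\lambda_0)-\tfrac12v_2^\perp\big\|\le\tfrac12\|v_2^\perp\|, \tag{2}$$
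with $v_2^\perp$ as recalled in Section 2.1. Sasvi [6] replaces this ball by a smaller dome, and the Gap Safe rules [7] accept inexact solutions. Among closed-form regions built from a primal-dual pair, the tightest we know are the RYU ball [10] and the dome called dynamic Sasvi in [8] and the Hölder dome in [9]. All these regions charge each feature with the uncertainty accumulated over all $N$ observations.

In this paper, we develop *local DPP* (LDPP) rules, which avoid this loss. For every nonnegative weight $\eta$ on the observations, we strengthen (2) to
$$\big\|\eta\big(\theta^*(\lambda)-\theta^*(\lambda_0)-\tfrac12v_2^\perp\big)\big\|\le\tfrac12\|\eta\,v_2^\perp\|+2\|f\,\nabla\eta\|. \tag{3}$$
Here $\nabla\eta$ measures how $\eta$ varies between observations that share a feature, and $f$ is computed from the data. The choice $\eta\equiv1$ gives (2), but each feature may now use its own weight.

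In model selection, (1) is solved along a grid of parameters. Put $\lambda=(1-\varepsilon)\lambda_0$, and call $1-|x_j^T\theta^*(\lambda_0)|$ the *margin* of feature $j$. We determine how large the margin must be to guarantee that the feature is inactive at $\lambda$. For bounded responses and features supported locally on a grid of $n$ blocks of observations, the orders are as follows.

| Design | Margin guaranteed by (2) | Margin for LDPP, which is optimal |
|---|---|---|
| One-dimensional (banded) | $\min\{\varepsilon\sqrt n,1\}$ | $\min\{\varepsilon\sqrt n,\sqrt\varepsilon\}$ |
| Two-dimensional | $\min\{\varepsilon\sqrt n,1\}$ | $\min\{\varepsilon\sqrt n,(\log\frac1\varepsilon)^{-1/2}\}$ |
| Dimension three or more | $\min\{\varepsilon\sqrt n,1\}$ | $\min\{\varepsilon\sqrt n,1\}$ |

For a fixed margin, the admissible step therefore grows from order $n^{-1/2}$ to a constant in dimensions one and two. The last row shows that such a gain is impossible for general designs.

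Locality of optimal solutions has been studied for network flows through Green's functions [11], and for graph-structured programs under second-order conditions and linear independence of the active constraints [12]. Those bounds depend on spectral quantities of the problem, whereas ours allow arbitrarily many, arbitrarily correlated features. Several of our tools have classical models. Inequality (3) is an estimate of Caccioppoli type. Giving each monotone relation its own multiplier is standard in robust control; see, e.g., [15]. Lemma 2 adapts the growth argument of Ladyzhenskaya and Solonnikov [13] for flows in channels. Capacities and random paths come from the theory of electrical networks [14].

Section 2 develops the rules and proves their optimality. Section 3 treats group Lasso, Section 4 compares LDPP with existing rules, and Section 5 concludes.

## 2 Screening Rules for Lasso via Local Dual Polytope Projections

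We fix the setting in Section 2.1, prove the weighted estimate in Section 2.2, and derive its sharp consequences in Section 2.3.

### 2.1 Basics

Unmarked norms are Euclidean. We assume $0<\|x_i\|\le1$. This loses no generality, because dividing $X$ and $\lambda$ by the same constant preserves the supports of the solutions.

Let $F=\{\theta:|x_i^T\theta|\le1\text{ for all }i\}$. The dual optimal solution $\theta^*(\lambda)$ is the projection of $y/\lambda$ onto $F$. Write $\beta^*(\lambda)=\lambda b^*(\lambda)$ for an arbitrary solution of (1). By the KKT conditions [1, Appendix A], $(\lambda b,\theta)$ is primal-dual optimal if and only if
$$y/\lambda=Xb+\theta,\qquad\theta\in F,\qquad b_i\,x_i^T\theta=|b_i|\ \text{ for all }i. \tag{4}$$
In particular,
$$|x_j^T\theta^*(\lambda)|<1\ \Rightarrow\ [\beta^*(\lambda)]_j=0. \tag{R1}$$

**Geometry of the Design.** Partition the observations into $n\ge2$ blocks, called *sites*, and let $H=(V,E)$ be a connected graph on the sites. For $z\in\mathbb R^N$, write $z_v$ and $z_S$ for its restrictions to a site $v$ and to a set $S$ of sites. Let $S_i=\{v:x_{i,v}\ne0\}$.

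We call $X$ *$H$-local* if any two distinct sites of each $S_i$ are adjacent, and we assume this except in Section 2.3.3. Every matrix is local for some graph. If each feature occupies at most $w$ consecutive rows, we can take blocks of $w$ rows and let $H$ be a path. For images with $w\times w$ filters, we can take square tiles, adjacent when they touch.

Let $V_r(o)$ be the set of sites within distance $r$ of $o$. We say that $H$ has *growth $(A,d)$* if $|V_r(o)|\le Ar^d$ for all $o$ and all integers $r\ge1$. Throughout, $M>0$ satisfies
$$\max_v\|y_v\|\le M\lambda .$$

**Reference Pairs.** A rule starts from some $u\in F$ and $\tilde b\in\mathbb R^p$. Define
$$g=y/\lambda-X\tilde b-u,\qquad\gamma_i=|\tilde b_i|-\tilde b_i\,x_i^Tu\ge0 .$$
The duality gap of $(\lambda\tilde b,u)$ is $\lambda^2(\frac12\|g\|^2+\sum_i\gamma_i)$. When the solution at $\lambda_0=\lambda/(1-\varepsilon)$ is known, we take $u=\theta^*(\lambda_0)$ with one of two choices of $\tilde b$. By (4), both have $\gamma=0$.

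- The *plain pair* has $\tilde b=b^*(\lambda_0)$. Then $g=\varepsilon y/\lambda$, so $\|g_v\|\le\varepsilon M$.
- The *EDPP pair* has $\tilde b=tb^*(\lambda_0)$. Here $v_1=y/\lambda_0-u$, $v_2=y/\lambda-u$ and $t=\langle v_1,v_2\rangle/\|v_1\|^2$, which is nonnegative by [1, Section 2.3.1]. Then $g=v_2-tv_1=:v_2^\perp$.

If $\lambda_0=\lambda_{\max}=\max_i|x_i^Ty|$, the EDPP pair instead uses $v_1=\operatorname{sign}(x_k^Ty)x_k$ and $\tilde b=t\operatorname{sign}(x_k^Ty)e_k$, where $k$ attains the maximum.

We derive the rules in three steps.

**Step 1.** Split the inequality behind (2) into one inequality for each feature.

**Step 2.** Bound the unknown coefficients near each site.

**Step 3.** Add the inequalities with weights, and use Step 2 to control the error caused by the variation of the weights.

### 2.2 Fundamental Screening Rules via Local Dual Polytope Projections (LDPP)

The first step is elementary.

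**Lemma 1.** *Let $h=\theta^*(\lambda)-u$ and $\delta=b^*(\lambda)-\tilde b$. Then $h=g-X\delta$, and $\delta_i\,x_i^Th\ge-\gamma_i$ for every $i$.*

*Proof.* The identity follows from (4). With $b=b^*(\lambda)$ and $\theta=\theta^*(\lambda)$,
$$\delta_i\,x_i^Th=\big(|b_i|-b_ix_i^Tu\big)+\big(|\tilde b_i|-\tilde b_ix_i^T\theta\big)-\gamma_i .$$
Both brackets are nonnegative because $u,\theta\in F$. ∎

For the second step, a bound on $\|b^*(\lambda)\|_1$ would grow with $N$. We need a local bound that holds without any conditioning assumption.

**Lemma 2.** *For every site $o$ and every solution of (1),*
$$\sum_{i:\,o\in S_i}|b_i^*(\lambda)|+\tfrac12\|\theta^*(\lambda)_{V_1(o)}\|^2\le B_o, \tag{5}$$
*where*
$$B_o^{1/3}=\max\Big\{1,\ \sup_{r\ge1}\Big(\|y_{V_r(o)}/\lambda\|^{2/3}-\frac{r-1}5\Big)\Big\}.$$
*If $H$ is a path, (5) also holds with $B_o$ replaced by $B_{\rm path}=\frac32M^2+(\frac23)^{3/2}M^3$.*

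*Proof.* Write $b=b^*(\lambda)$, $\theta=\theta^*(\lambda)$ and $V_r=V_r(o)$. Let $T_r=\{i:S_i\cap V_r\ne\emptyset\}$. By locality, $i\in T_r$ implies $S_i\subseteq V_{r+1}$. For $r\ge1$ put
$$W_r=\sum_{i\in T_{r-1}}|b_i|+\tfrac12\|\theta_{V_r}\|^2,\qquad Y_r=\tfrac12\|y_{V_r}/\lambda\|^2 .$$
The left side of (5) is $W_1$. The sequence $(W_r)$ is bounded, since $N$ and $p$ are finite.

Fix $r$, and let $s=\sum_{i\in T_r\setminus T_{r-1}}|b_i|$ and $t=\|\theta_{V_{r+1}\setminus V_r}\|$. By (4), the number $b_i\langle x_{i,V_r},\theta_{V_r}\rangle$ equals $|b_i|$ for $i\in T_{r-1}$. It is at least $|b_i|(1-t)$ for $i\in T_r\setminus T_{r-1}$, and it vanishes for all other $i$. Hence
$$\sum_{i\in T_{r-1}}|b_i|-st\le\langle y_{V_r}/\lambda-\theta_{V_r},\theta_{V_r}\rangle\le Y_r-\tfrac12\|\theta_{V_r}\|^2,$$
that is, $W_r-Y_r\le st$. By the AM–GM inequality, $W_{r+1}-W_r=\frac s2+\frac s2+\frac{t^2}2\ge\frac32(st)^{2/3}$. Therefore
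$$W_{r+1}\ge W_r+\tfrac32(W_r-Y_r)_+^{2/3}. \tag{6}$$

Let $k_r=B_o^{1/3}+(r-1)/5$, so that $k_r\ge1$ and $Y_r\le k_r^3/2$. If $W_r>k_r^3$, then (6) gives
$$W_{r+1}>k_r^3+\tfrac34k_r^2\ge(k_r+\tfrac15)^3=k_{r+1}^3 .$$
Thus $W_1>B_o$ would make $(W_r)$ unbounded. This proves (5).

On a path, $Y_1\le\frac32M^2$ and $Y_{r+1}-Y_r\le M^2$. If $W_1>B_{\rm path}$, then $z=W_1-Y_1$ is positive and satisfies $\frac32z^{2/3}>M^2$. Induction on (6) gives $W_r-Y_r\ge z$ and $W_{r+1}\ge W_r+\frac32z^{2/3}$ for all $r$, which is again impossible. ∎

If $H$ has growth $(A,d)$ with $d<3$, every $B_o$ is at most
$$B=\max\Big\{1,\ \sup_{r\ge1}\Big((AM^2r^d)^{1/3}-\frac{r-1}5\Big)\Big\}^3<\infty. \tag{7}$$
This constant depends only on $A$, $d$ and $M$. All of these bounds remain valid at parameters larger than $\lambda$.

Define $f_v=B_v+\sum_i\|x_{i,v}\|\,|\tilde b_i|$, where on a path we may use $B_{\rm path}$ for $B_v$. By Lemma 2,
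$$\sum_i\|x_{i,v}\|\,|\delta_i|\le f_v. \tag{8}$$
For a weight $\eta\in[0,\infty)^V$, let $\eta z$ be the vector with blocks $\eta_vz_v$, and put
$$(\nabla\eta)_v=\max_{w\in V_1(v)}(\eta_v-\eta_w),\qquad\underline\eta_i=\min_{v\in S_i}\eta_v .$$

**Theorem 3.** *For any reference pair and any weight $\eta$, let*
$$G=\|\eta g\|,\qquad\Phi=\Big(\sum_vf_v^2(\nabla\eta)_v^2\Big)^{1/2},\qquad\Gamma=\sum_i\underline\eta_i^2\gamma_i .$$
*Then*
$$\big\|\eta\big(\theta^*(\lambda)-u-\tfrac12g\big)\big\|\le\rho(\eta):=\Phi+\sqrt{(\tfrac12G+\Phi)^2+\Gamma}. \tag{9}$$
*For the EDPP pair, this is (3).*

*Proof.* For $v\in S_i$, locality gives $0\le\eta_v^2-\underline\eta_i^2\le2\eta_v(\nabla\eta)_v$. By Lemma 1 and (8),
$$\begin{aligned}
\langle h-g,\eta^2h\rangle&=-\sum_i\underline\eta_i^2\,\delta_i\,x_i^Th-\sum_i\sum_{v\in S_i}(\eta_v^2-\underline\eta_i^2)\,\delta_i\langle x_{i,v},h_v\rangle\\
&\le\Gamma+2\sum_vf_v(\nabla\eta)_v\,\eta_v\|h_v\|\ \le\ \Gamma+2\Phi\|\eta h\| .
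\end{aligned} \tag{10}$$
Let $z=\|\eta(h-g/2)\|$. The left side of (10) equals $z^2-G^2/4$, and $\|\eta h\|\le z+G/2$. Hence $(z-\Phi)^2\le(G/2+\Phi)^2+\Gamma$. ∎

The Cauchy–Schwarz inequality and (R1) turn this estimate into a rule.

**Corollary 4 (LDPP).** *Suppose that $\eta>0$ on $S_j$, and let $\eta^{-1}x_j$ be zero outside $S_j$. Then $[\beta^*(\lambda)]_j=0$ if*
$$|x_j^T(u+\tfrac12g)|<1-\rho(\eta)\|\eta^{-1}x_j\| .$$

**Remark 1.** For $\eta\equiv1$ we have $\Phi=0$, and (9) is the RYU ball [10], which becomes (2) for the EDPP pair. For the pair $(u,t\tilde b)$, this ball is
$$\langle y/\lambda-\theta,u-\theta\rangle\le t\big(\|\tilde b\|_1-\langle X\tilde b,\theta\rangle\big).$$
The intersection over $t\ge0$ is the ball with diameter $[u,y/\lambda]$, cut by the half-space $\langle X\tilde b,\theta\rangle\le\|\tilde b\|_1$. This is the dome of [6, 8, 9]. Constant weights thus recover all of these regions.

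### 2.3 Enhanced LDPP Rules for Lasso

We first give a rule for banded designs that needs no choice of weight. We then find weights of optimal order on general graphs, and finally allow features with tails.

#### 2.3.1 Improving the EDPP rule via Two Sweeps

Let $H$ be the path $1,\dots,n$. For $z\ge0$ define
$$\Psi_k(z)=\max_{t\ge0}\ \min\{f_kt,\ z+\|g_k\|t-t^2\}.$$
This equals $z+\|g_k\|^2/4$ if that number is at most $f_k\|g_k\|/2$. Otherwise it equals $f_kt$, where $t$ is the larger root of $t^2+(f_k-\|g_k\|)t=z$. Sweep the path in both directions:
$$L_0=0,\quad L_k=\Psi_k(L_{k-1});\qquad R_{n+1}=0,\quad R_k=\Psi_k(R_{k+1}).$$

**Theorem 5.** *Suppose that $\gamma=0$. For every interval $S=\{k,\dots,l\}$,*
$$\big\|(\theta^*(\lambda)-u-\tfrac12g)_S\big\|^2\le\rho_S^2:=\tfrac14\|g_S\|^2+L_{k-1}+R_{l+1}.$$
*Moreover,*
$$\rho_S^2\le\min\Big\{\tfrac14\|g\|^2,\ \tfrac14\|g_S\|^2+2\max_vf_v\|g_v\|\Big\}. \tag{11}$$

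*Proof.* Let $\alpha_v$ be the sum of $\delta_i\langle x_{i,v},h_v\rangle$ over the features with $S_i=\{v,v+1\}$. Let $\alpha_v'$ be the same sum over those with $S_i=\{v-1,v\}$. Put $\alpha_0=\alpha_{n+1}'=0$. Applying Lemma 1 to features on two sites and on one site, respectively, gives
$$\alpha_v+\alpha_{v+1}'\ge0,\qquad\|h_v\|^2-\langle g_v,h_v\rangle\le-\alpha_v-\alpha_v'. \tag{12}$$
With $t=\|h_v\|$, it follows that $\alpha_v\le\alpha_{v-1}+\|g_v\|t-t^2$. Also $\alpha_v\le f_vt$ by (8). By induction $\alpha_v\le L_v$, and symmetrically $\alpha_v'\le R_v$. Summing (12) over $S$ now yields
$$\|h_S\|^2-\langle g_S,h_S\rangle\le-\alpha_k'-\alpha_l\le\alpha_{k-1}+\alpha_{l+1}'\le L_{k-1}+R_{l+1},$$
which is the first claim.

The first bound in (11) follows from $\Psi_v(z)\le z+\|g_v\|^2/4$. Considering $t\le\|g_v\|$ and $t>\|g_v\|$ separately gives $\Psi_v(z)\le\max\{f_v\|g_v\|,z\}$, which implies the second. ∎

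**Corollary 6 (Sequential LDPP for banded designs).** *Given the solution at $\lambda_0$, we have $[\beta^*(\lambda)]_j=0$ if, for either the plain pair or the EDPP pair,*
$$|x_j^T(\theta^*(\lambda_0)+\tfrac12g)|<1-\rho_{S_j}\|x_j\| .$$
*When $B_{\rm path}$ is used in $f$, the rule takes time linear in $N$ plus the number of nonzero entries of $X$. It discards every feature that EDPP discards, and every feature whose margin exceeds*
$$\sqrt2\,M\varepsilon+2\sqrt{B_{\rm path}M\varepsilon}.$$

*Proof.* Safety follows from Theorem 5 and (R1). The rule needs a constant number of passes over $X$ and two sweeps per pair. For the EDPP pair, the center is that of (2), and $\rho_{S_j}\le\|v_2^\perp\|/2$. For the plain pair, $f_v\le2B_{\rm path}$ and $\|g_{S_j}\|\le\sqrt2M\varepsilon$. By (11), $\frac12|x_j^Tg|+\rho_{S_j}$ is then at most the stated threshold. ∎

#### 2.3.2 Optimal Margins via Capacities

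For a site $o$ and $0<\varepsilon\le\frac12$, define the capacity
$$\operatorname{cap}_\varepsilon(o)=\min_{\eta:\ \eta_o=1}\Big\{\varepsilon^2\sum_{v\in V}\eta_v^2+\sum_{vw\in E}(\eta_v-\eta_w)^2\Big\}. \tag{13}$$
The minimizer is unique, and truncation shows that it takes values in $[0,1]$.

Fix $H$, $o$, $\varepsilon$ and $M$. Consider all $H$-local problems with $\max_v\|y_v\|\le M\lambda$ and $\lambda=(1-\varepsilon)\lambda_0$, with any numbers of rows and features. Let $\mu$ be the supremum of the margins of features $j$ that have $o\in S_j$ and are active in some solution at $\lambda$, with $\mu=0$ if there are none. Thus $\mu$ is the smallest threshold for which the test $|x_j^T\theta^*(\lambda_0)|<1-\mu$ is always safe at $o$.

**Theorem 7.** *Let $\kappa=\operatorname{cap}_\varepsilon(o)$.*

*(a) If $H$ has growth $(A,d)$ with $d<3$, and $B$ is given by (7), then*
$$\mu\le2(M+4B)\sqrt\kappa .$$
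*LDPP with the plain pair and the minimizer of (13) discards every feature with $o\in S_j$ whose margin exceeds this bound.*

*(b) If $H$ has maximum degree $D$ and $M\ge10\sqrt D$, then*
$$\mu\ge\tfrac15\min\{1,\sqrt\kappa\}.$$

*Proof.* Let $\eta$ be the minimizer of (13).

(a) We may assume $\kappa\le\frac14$, since otherwise the bound exceeds $1$. Then $\eta\ge1-\sqrt\kappa\ge\frac12$ on $V_1(o)$, so $\|\eta^{-1}x_j\|\le2$.

Each edge contributes to $\nabla\eta$ only at its higher endpoint, so $\sum_v(\nabla\eta)_v^2\le\kappa$. Lemma 2, applied at $\lambda$ and $\lambda_0$, gives $f_v\le2B$. Hence $\Phi\le2B\sqrt\kappa$, $G\le M\sqrt\kappa$ and $\Gamma=0$. It follows that
$$\tfrac12|x_j^Tg|+\rho(\eta)\|\eta^{-1}x_j\|\le2(G+2\Phi)\le2(M+4B)\sqrt\kappa,$$
and Corollary 4 applies.

(b) We construct a problem in which a feature with margin $\sigma=\frac15\min\{1,\sqrt\kappa\}$ becomes active. The minimizer satisfies
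$$\varepsilon^2\eta_v+\sum_{w\sim v}(\eta_v-\eta_w)=\kappa\,\mathbf 1_{v=o}. \tag{14}$$
For $v\ne o$ this is the first-order condition. The value at $o$ follows by multiplying the left side by $\eta_v$ and summing over $v$. Testing (13) with the indicator of $o$ gives $\kappa\le\varepsilon^2+\deg o$.

*The problem.* Give each site $v$ a row $[v]$, and a row $[v,w]$ for each neighbor $w$. Give $o$ two further rows $[*]$ and $[**]$. For $v\in V$ and $vw\in E$, put
$$z_v=\varepsilon e_{[v]}+\sum_{w\sim v}e_{[v,w]}-\mathbf 1_{v=o}\sqrt\kappa\,e_{[*]},\qquad z_{vw}=e_{[v,w]}+e_{[w,v]} .$$
Define two vectors by their entries:

| | $[v]$ | $[v,w]$ | $[*]$ | $[**]$ |
|---|---|---|---|---|
| $\theta^0$ | $1-\eta_v/3$ | $2$ | $0$ | $\sqrt2(1-\sigma)$ |
| $\xi$ | $\varepsilon\eta_v/3$ | $(\eta_v-\eta_w)/3$ | $\sqrt\kappa/3$ | $\varepsilon\sqrt2(1-\sigma)$ |

For all $a\in V\cup E$ we have $z_a^T\xi=0$, by (14) for sites and by antisymmetry for edges. Comparing entries also gives
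$$\varepsilon\theta^0-\xi=\sum_a\psi_az_a,\qquad\psi_v=1-\tfrac23\eta_v,\qquad\psi_{vw}=2\varepsilon-1+\tfrac13(\eta_v+\eta_w). \tag{15}$$
In particular, every $\psi_a>-1$.

The features are $x_a=z_a/(z_a^T\theta^0)$ for $a\in V\cup E$, together with $x_0=(e_{[*]}+e_{[**]})/\sqrt2$. They are $H$-local. Their norms are at most one, because
$$z_{vw}^T\theta^0=4,\qquad z_v^T\theta^0\ge2\deg v,\qquad\|z_v\|^2\le2(\varepsilon^2+\deg v)\le4(\deg v)^2 .$$
Set $\lambda_0=1$, $\lambda=1-\varepsilon$ and $y=\theta^0+\sum_az_a$. Then
$$\|y_v\|^2\le\tfrac94+16D+\kappa+2\le25D,$$
so $\|y_v\|\le M\lambda$.

*The two solutions.* We have $x_a^T\theta^0=1$ and $x_0^T\theta^0=1-\sigma$, and $y-\theta^0$ is a positive combination of the $x_a$. By (4), $\theta^*(\lambda_0)=\theta^0$, so $x_0$ has margin $\sigma$.

Let $\theta'=\theta^0+\xi/\lambda$. Then $x_a^T\theta'=1$ for all $a\in V\cup E$, and (15) gives
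$$y/\lambda-\theta'=\lambda^{-1}\sum_a(1+\psi_a)z_a .$$
By (4), $\theta'$ is the unique dual optimal solution at $\lambda$ of the problem without $x_0$. If $x_0$ had a zero coefficient in a solution of the full problem, we would therefore have $\theta^*(\lambda)=\theta'$. This is impossible, because
$$x_0^T\theta'\ge1-\sigma+\frac{\sqrt\kappa}{3\sqrt2}>1 .$$
Hence $x_0$ is active at $\lambda$. ∎

Now let $H$ be the grid $\{1,\dots,J\}^d$, with $n=J^d$ sites, where sites at $\ell_\infty$-distance one are adjacent. Put
$$\omega_1=\sqrt\varepsilon,\qquad\omega_2=(\log\tfrac1\varepsilon)^{-1/2},\qquad\omega_d=1\quad(d\ge3).$$

**Corollary 8.** *If $M\ge10\cdot3^{d/2}$, then at every site of the grid*
$$\mu\asymp\min\{\varepsilon\sqrt n,\ \omega_d\},$$
*with constants depending only on $d$ and $M$.*

*Proof.* Appendix A shows that $\operatorname{cap}_\varepsilon(o)\asymp\min\{\varepsilon^2n,\omega_d^2\}$. Theorem 7 then gives the lower bound for all $d$ and the upper bound for $d\le2$. For $d\ge3$, Corollary 4 with the plain pair and $\eta\equiv1$ gives $\mu\le\min\{1,\varepsilon M\sqrt n\}$. ∎

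**Remark 2.** An exact solution at $\lambda_0$ is not needed. Suppose that a reference pair satisfies $\|g_v\|\le\varepsilon$, $\sum_{i:v\in S_i}\gamma_i\le\varepsilon^2$ and $f_v\le\bar f$ at every site. For the minimizer of (13), we then have $G^2\le\kappa$, $\Gamma\le\kappa$ and $\Phi\le\bar f\sqrt\kappa$. Hence $\rho(\eta)\le(2\bar f+\frac32)\sqrt\kappa$. In dimensions one and two, it therefore suffices that the duality gap be small *at each site*, however large its total is.

#### 2.3.3 Dense Designs with Decaying Features

The gain does not depend on exact zeros in $X$. The next result, proved in Appendix B, replaces locality by decay. Its additional hypothesis on $\theta^*(\lambda_0)$ can be checked, since that vector is known.

**Theorem 9.** *Let $H$ have growth $(A,d)$ and let $\tau>0$. Suppose that each feature has a site $\pi(i)$ with $\|x_{i,v}\|\le e^{-\tau\operatorname{dist}(v,\pi(i))}$ for all $v$, and that $\max_v\|\theta^*(\lambda_0)_v\|\le M$. Let $\lambda=(1-\varepsilon)\lambda_0$ and $\kappa=\max_o\operatorname{cap}_\varepsilon(o)$. There is a constant $C=C(A,d,\tau,M)$ such that, if $C\sqrt\kappa<1$, then*
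$$\max_j|x_j^T(\theta^*(\lambda)-\theta^*(\lambda_0))|\le C\sqrt\kappa .$$
*Consequently, every feature whose margin exceeds $C\sqrt\kappa$ is inactive at $\lambda$.*

## 3 Extensions to Group Lasso

### 3.1 Basics

After the group weights are absorbed into the matrices $X_i$, the group Lasso [16] reads
$$\min_\beta\ \tfrac12\Big\|y-\sum_iX_i\beta_i\Big\|^2+\lambda\sum_i\|\beta_i\| .$$
By a common rescaling, we may assume that the spectral norms satisfy $\|X_i\|\le1$. With $b=\beta/\lambda$, the KKT conditions [1, Appendix B] are
$$y/\lambda=\sum_iX_ib_i+\theta,\qquad\|X_i^T\theta\|\le1,\qquad\langle b_i,X_i^T\theta\rangle=\|b_i\|. \tag{16}$$
Let $S_i$ be the set of sites on which $X_i$ is nonzero. For a dual feasible $u$, put
$$\gamma_i=\|\tilde b_i\|-\langle\tilde b_i,X_i^Tu\rangle,\qquad f_v=B_v+\sum_i\|X_{i,v}\|\,\|\tilde b_i\| .$$
The margin of group $j$ is $1-\|X_j^T\theta^*(\lambda_0)\|$.

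### 3.2 LDPP Rule for Group Lasso

**Theorem 10.** *With these definitions, Theorems 3, 5 and 7 hold for group Lasso. If $\eta>0$ on $S_j$, then $\beta_j^*(\lambda)=0$ whenever*
$$\|X_j^T(u+\tfrac12g)\|<1-\rho(\eta)\|\eta^{-1}X_j\| .$$

*Proof.* By (16),
$$\langle X_i\delta_i,h\rangle=\big(\|b_i\|-\langle b_i,X_i^Tu\rangle\big)+\big(\|\tilde b_i\|-\langle\tilde b_i,X_i^T\theta\rangle\big)-\gamma_i\ge-\gamma_i,$$
which replaces Lemma 1. The proofs of Lemma 2 and Theorems 3, 5 and 7(a) use only two other facts about a feature. Their group forms are $\langle X_ib_i,\theta\rangle=\|b_i\|$ and $|\langle X_{i,S}c,z_S\rangle|\le\|X_{i,S}\|\|c\|\|z_S\|$, and both hold. Those proofs therefore apply with norms in place of absolute values. Theorem 7(b) follows by taking groups of size one. Finally, (9) and the stated test give $\|X_j^T\theta^*(\lambda)\|<1$, so $b_j=0$ by (16). ∎

## 4 Comparisons with Existing Rules

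Our comparison is analytical; we report no numerical experiments. For a set $U\subseteq F$ of available dual points, let
$$\mathcal R(U)=\{\theta\in F:\ \langle y/\lambda-\theta,u-\theta\rangle\le0\ \text{ for all }u\in U\}.$$
This is the intersection of all balls with diameter $[u,y/\lambda]$, cut by *all* constraints of the dual problem.

By Remark 1, $\mathcal R(U)$ lies in every EDPP ball, RYU ball, Sasvi dome and Hölder dome whose dual point is in $U$, whatever primal vector is used. It also lies in the corresponding Gap Safe sphere and dome, which contain the Hölder dome [9]. Any limitation of $\mathcal R(U)$ is therefore shared by all of these regions and their intersections.

### 4.1 General Local Designs

**Theorem 11.** *Let $H$ have growth $(A,d)$ with $d<3$. Let $U\subseteq F$ be nonempty, compact and convex, with $\|u_v\|\le K$ for all $u\in U$ and all $v$. There is a constant $C=C(A,d,M,K)$ such that, if $\operatorname{dist}(\theta^*(\lambda),U)\ge C$, then*
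$$\max_{\theta\in\mathcal R(U)}x_j^T\theta=1\quad\text{for every }j\text{ with }\|x_j\|=1 .$$
*Thus no region containing $\mathcal R(U)$ discards any unit-norm feature through (R1).*

*Proof.* Write $\theta^*=\theta^*(\lambda)$. Enlarge $K$ so that $K\ge\max\{2,M,\sqrt{2B}\}$. By Lemma 2, $\|\theta_v^*\|\le K$ for all $v$.

We first find a point deep inside all the balls. Let $\bar u$ maximize $\langle y/\lambda-\theta^*,u-\theta^*\rangle-\frac14\|u-\theta^*\|^2$ over $U$, and let $\bar\theta=(\theta^*+\bar u)/2\in F$. The optimality condition for $\bar u$ is $\langle y/\lambda-\bar\theta,u-\bar u\rangle\le0$ for all $u\in U$. The projection property gives $\langle y/\lambda-\theta^*,\bar u-\theta^*\rangle\le0$. Together they yield, for all $u\in U$,
$$\langle y/\lambda-\bar\theta,u-\bar\theta\rangle\le\langle y/\lambda-\bar\theta,\bar u-\bar\theta\rangle\le-\tfrac14\|\bar u-\theta^*\|^2\le-\tfrac14C^2. \tag{17}$$

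We now modify $\bar\theta$ near feature $j$. Fix $o\in S_j$ and put
$$q=1-\frac1{K\sqrt A},\qquad\chi_v=1-q^{(\operatorname{dist}(v,o)-2)_+},\qquad\theta=\chi\bar\theta+x_j .$$
If $S_i$ meets $S_j$, then $\chi=0$ on $S_i$. Hence $|x_i^T\theta|=|x_i^Tx_j|\le1$, and in particular $x_j^T\theta=1$. Otherwise, let $\underline\chi=\min_{S_i}\chi$. On $S_i$ we have $0\le\chi_v-\underline\chi\le(1-q)(1-\underline\chi)$. Since $\|\bar\theta_{S_i}\|\le K\sqrt A$,
$$|x_i^T\theta|\le\underline\chi+(1-q)(1-\underline\chi)K\sqrt A=1 .$$
Thus $\theta\in F$.

By polynomial growth, $\sum_v\|\theta_v-\bar\theta_v\|\le C'$ for some $C'=C'(A,d,K)$. The blocks of $\theta$, $\bar\theta$, $y/\lambda$ and $u$ all have norm at most $K$. Replacing $\bar\theta$ by $\theta$ therefore changes the left side of (17) by
$$\langle\theta-\bar\theta,\ \theta+\bar\theta-y/\lambda-u\rangle\le4KC' .$$
With $C=4\sqrt{KC'}$, we obtain $\theta\in\mathcal R(U)$. ∎

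In sequential screening, take $U$ to be the convex hull of the dual solutions at finitely many parameters $\lambda'\ge\lambda_0$. Lemma 2 allows $K=\sqrt{2B}$. Let $Z$ be the set of rows untouched by the features that are active at $\lambda$ or at any of these parameters. On $Z$, each dual solution equals $y$ divided by its parameter, so
$$\operatorname{dist}(\theta^*(\lambda),U)\ge\varepsilon\|y_Z\|/\lambda .$$
Whenever $\|y_Z/\lambda\|^2$ is proportional to $n$, Theorem 11 thus applies as soon as $n$ exceeds a constant times $\varepsilon^{-2}$. The guarantee of Corollary 6 does not depend on $n$.

### 4.2 An Explicit Example

Let $N$ be a multiple of $4$, and let each row be a site. Take $x_i=(e_i+e_{i+1})/\sqrt2$ for $i<N$, and let $y$ repeat the pattern $\sqrt2\,(1,1,-\frac14,-\frac14)$. For $\lambda'\in[1,2]$, (4) shows that $\theta^*(\lambda')$ repeats the pattern
$$\Big(\frac1{\sqrt2},\ \frac1{\sqrt2},\ -\frac{\sqrt2}{4\lambda'},\ -\frac{\sqrt2}{4\lambda'}\Big).$$
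The coefficients are $b_i^*=2/\lambda'-1$ for $i\equiv1\pmod4$, and zero otherwise. Take $\lambda=1$ and $\varepsilon=0.01$.

For the plain pair, $M=\sqrt2$, $B_{\rm path}<4.54$ and $f_v<5.24$. By (11), $\rho_{S_j}<0.4$. Every inactive feature has $|x_j^T(u+g/2)|<0.5$. Hence LDPP discards **all** inactive features, for every $N$.

Next, start from $(\theta^*(\lambda)+\theta^*(\lambda_0))/2$ and replace the two negative entries of any one period by $1/\sqrt2$. The resulting point $\theta$ is feasible, and $x_j^T\theta=1$ for each inactive feature that meets those two rows. Moreover,
$$\langle y-\theta,\theta^*(\lambda_0)-\theta\rangle\le\frac94-\Big(\frac N2-2\Big)\frac{\varepsilon^2}{32},$$
which is negative for $N\ge1.5\times10^6$. For such $N$, every region containing $\mathcal R(\{\theta^*(\lambda_0)\})$ discards **no** feature.

## 5 Conclusion

We have strengthened the EDPP estimate to a family of weighted estimates, whose constant-weight members give the best previously known balls and domes. On graphs of subcubic growth, the resulting rules attain the optimal worst-case margin up to a constant. On grids, they remove the dependence on the number of observations in exactly those dimensions where this is possible.

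The constants are not optimized, the two-dimensional rate is necessarily slow, and we claim no gain for unstructured dense designs. The lower bound concerns tests based on the margin, so rules that inspect more of $X$ may do better on particular instances. Finding such rules in higher dimensions is a natural next question.

## Appendix A. Capacities of Grids

We prove the classical estimate $\kappa:=\operatorname{cap}_\varepsilon(o)\asymp\min\{\varepsilon^2n,\omega_d^2\}$. Constants depend only on $d$, and $|\cdot|$ denotes the $\ell_\infty$-norm.

**Upper bound.** The weight $\eta\equiv1$ gives $\kappa\le\varepsilon^2n$, and the indicator of $o$ gives $\kappa=O(1)$. For $d=1$, the weight $(1-\varepsilon|v-o|)_+$ gives $\kappa=O(\varepsilon)$.

For $d=2$, let $R=\lceil\varepsilon^{-1/2}\rceil$ and $\eta_v=(1-\log(1+|v-o|)/\log R)_+$. The first term of (13) is $O(\varepsilon)$. There are $O(r)$ edges between distances $r-1$ and $r$ from $o$, and $\eta$ changes by at most $1/(r\log R)$ along each. The second term is therefore $O(\sum_{r\le R}r^{-1}\log^{-2}R)=O(\omega_2^2)$.

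**Lower bound.** We use random paths [14, Chapter 2]. Let $\ell=\min\{\lceil J/2\rceil,\lceil1/\varepsilon\rceil\}$. After translations and reflections, $o=0$ and the grid contains $Q=\{0,\dots,\ell-1\}^d$. Choose $z$ uniformly in $Q$, and join $0$ to $z$ through the sites $\lfloor kz/|z|\rfloor$, $1\le k\le|z|$. The $k$th site is at distance $k$ from $0$.

Given $|z|$ and the $k$th site, one coordinate of $z$ is determined, and each other coordinate has at most $2\ell/k$ possible values. So any given edge is used at step $k$ with probability at most $(2/k)^{d-1}$. Each edge can occur at only one step, and the probabilities at each step sum to at most one. Hence the probabilities $p_e$ of using the edges satisfy
$$\sum_ep_e^2\le\sum_{1\le k<\ell}(2/k)^{d-1}=O(\omega_d^{-2}).$$
For the minimizer $\eta$, the Cauchy–Schwarz inequality gives
$$1=\mathbb E(\eta_0-\eta_z)+\mathbb E\eta_z\le\sqrt\kappa\Big(\sum_ep_e^2\Big)^{1/2}+\frac{\sqrt\kappa}{\varepsilon\ell^{d/2}} .$$
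Finally, $(\varepsilon^2\ell^d)^{-1}\le\max\{2^d/(\varepsilon^2n),\varepsilon^{d-2}\}$ and $\varepsilon^{d-2}=O(\omega_d^{-2})$. Thus $\kappa^{-1}=O(\omega_d^{-2}+(\varepsilon^2n)^{-1})$. ∎

## Appendix B. Proof of Theorem 9

Constants depend only on $A$, $d$, $\tau$ and $M$. Consider any $\lambda'\in[\lambda,\lambda_0]$ for which $h=\theta^*(\lambda')-\theta^*(\lambda_0)$ satisfies $\max_v\|h_v\|\le1$.

**Local bound on the coefficients.** Let $(b,\theta)$ satisfy (4) at $\lambda'$ or at $\lambda_0$. Then $\|\theta_v\|\le M+1$ and $\langle(Xb)_v,\theta_v\rangle\le M^2/4$. Fix $o$, and put $\zeta_v=e^{-c\operatorname{dist}(v,o)}$ with $0<c<\tau$. By (4),
$$\begin{aligned}
\sum_i\zeta_{\pi(i)}|b_i|&=\sum_v\zeta_v\langle(Xb)_v,\theta_v\rangle+\sum_{i,v}b_i(\zeta_{\pi(i)}-\zeta_v)\langle x_{i,v},\theta_v\rangle\\
&\le\frac{M^2}4\sum_v\zeta_v+\Big[(M+1)\sum_{r\ge1}Ar^d(e^{cr}-1)e^{-\tau r}\Big]\sum_i\zeta_{\pi(i)}|b_i| .
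\end{aligned}$$
Choose $c$ so small that the bracket is at most $\frac12$. Then $\sum_{i:\pi(i)=o}|b_i|\le C_1$ for every $o$.

**Weighted estimate.** Let $\eta$ minimize (13) at $o$, and let $g=(1/\lambda'-1/\lambda_0)y$, so that $\|\eta g\|\le M\sqrt\kappa$. Write $k_{vw}=e^{-\tau\operatorname{dist}(v,w)}$. Use the identity in (10) with $\eta_{\pi(i)}$ in place of $\underline\eta_i$. Since $|\eta_v^2-\eta_w^2|\le2\eta_v|\eta_v-\eta_w|+(\eta_v-\eta_w)^2$ and $\|h_v\|\le1$, Lemma 1 gives
$$\|\eta h\|^2\le M\sqrt\kappa\,\|\eta h\|+2C_1\sum_{v,w}k_{vw}\Big(2\eta_v\|h_v\|\,|\eta_v-\eta_w|+(\eta_v-\eta_w)^2\Big).$$
Join each pair of sites by a shortest path. An edge lies on the paths of at most $(Ar^d)^2$ ordered pairs at distance $r$, so
$$\sum_{v,w}k_{vw}(\eta_v-\eta_w)^2\le\kappa\sum_{r\ge1}r(Ar^d)^2e^{-\tau r}=O(\kappa).$$
Also $\sum_wk_{vw}\le C_2:=1+\sum_{r\ge1}Ar^de^{-\tau r}$. By the Cauchy–Schwarz inequality, $\|\eta h\|^2=O(\sqrt\kappa\|\eta h\|+\kappa)$. Hence $\|h_o\|\le\|\eta h\|\le C_3\sqrt\kappa$ for every $o$.

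**Continuation.** Put $C=C_2C_3$ and assume $C\sqrt\kappa<1$. The function $\lambda'\mapsto\max_v\|h_v\|$ is continuous on $[\lambda,\lambda_0]$ and vanishes at $\lambda_0$. We have shown that it takes no value in the nonempty interval $(C_3\sqrt\kappa,1]$. It is therefore at most $C_3\sqrt\kappa$ at $\lambda$. Consequently $|x_j^Th|\le C_2C_3\sqrt\kappa$ for every $j$, and (R1) gives the last assertion. ∎
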